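\documentclass[a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\let\epsilon\varepsilon
\let\phi\varphi
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ud}{u_\delta}
\newcommand{\pd}{\phi_\delta}
\newcommand{\uin}{u^{\mathrm{in}}}
\newcommand{\pin}{\phi^{\mathrm{in}}}
\newcommand{\win}{w^{\mathrm{in}}}
\newcommand{\hwin}{\widehat w^{\mathrm{in}}}
\newcommand{\vin}{v^{\mathrm{in}}}
\newcommand{\uqtt}{u^{\mathrm{qtt}}}
\newcommand{\Sc}{\Sigma^{\mathrm{c}}_t}
\newcommand{\Ndof}{N_{\mathrm{dof}}}
\DeclareMathOperator{\dist}{dist}

\title[Low rank tensor solution of viscous conservation laws]{Low rank tensor
solution of viscous conservation laws with convex flux in one dimension, at
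polylogarithmic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study scalar viscous conservation laws in one dimension, with an analytic,
uniformly convex flux and periodic, piecewise analytic initial data. We prove
that the solution at any given time can be approximated to accuracy $\epsilon$,
in an energy norm, by a quantized tensor train (QTT) with
$\cO(|\log\epsilon|^3)$ parameters, and that this approximation can be computed
with a number of real arithmetic operations that is polynomial in
$|\log\epsilon|$. Both bounds are uniform in the viscosity $0<\delta\le1$ and in
the time. No assumption is made on how shocks form or interact. The proof rests
on an analytic regularity estimate that holds through the shock layers, and on a
change of variables that turns the evaluation of the solution at one point into
a parabolic problem with unit viscosity and data of logarithmic size.
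\end{abstract}
\maketitle
{\small\tableofcontents}

\section{Introduction}
When the viscosity $\delta$ is small, solutions of
$\partial_tu+\partial_xf(u)=\delta\partial_x^2u$ develop \emph{shock layers}.
In contrast to the boundary layers of a linear problem, these are produced by
the solution itself. They appear in finite time, move and merge, and their width
depends on their strength, which can be arbitrarily small. Time stepping on a
uniform grid needs a number of operations that grows like a power of the inverse
accuracy. In two cases a formula avoids this cost. For quadratic $f$ the
Hopf--Cole transformation \cite{Hop50} reduces the problem to a quadrature, and
for convex $f$ and $\delta=0$ the Hopf--Lax formula reduces it to a
minimization. Neither applies to a general convex flux with positive viscosity.

For linear, stationary reaction diffusion problems, Marcati, Rakhuba and Ulander
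\cite{MRU} proved that the quantized tensor train (QTT) format attains accuracy
$\epsilon$ with $\cO(|\log\epsilon|^3)$ parameters, whatever the size of the
perturbation parameter. They point out that the format does not have to be told
the width or the profile of the layers. Their proof, on the other hand, goes
through $hp$ approximation \cite{Mel02}, and thus through a precise description
of those layers. This raises the question whether the format keeps its
efficiency when no such description is available. We answer it for shock layers,
and we bound the cost of finding the approximation as well as its size.

\subsection{Contributions of this paper}
All results assume that the flux is analytic and uniformly convex on the range
of the initial datum, and that this datum is periodic and piecewise analytic.
The constants depend on the flux and on the datum, but neither on
$\delta\in(0,1]$ nor on $t>0$.

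Our first result, Theorem~\ref{thm:reg}, concerns regularity. For each $t$ there
is a set $\Sigma_t$, independent of $\delta$ and with boundedly many points per
period, such that
\[
|\partial_x^k\ud(x,t)|\le C^{k+1}k!\,
\Big(\frac{1+\log((1+t)/\delta)}{\dist(x,\Sigma_t)}\Big)^k,\qquad k\ge0 .
\]
This covers shock formation of any order of degeneracy, collisions of shocks,
and interactions with rarefaction waves.

Second, Theorem~\ref{thm:rank} shows that the values of $\ud(\cdot,t)$ on a
uniform grid of $2^L$ points are within $\epsilon$, in the maximum norm, of a
vector with QTT-ranks $\cO(L+|\log\epsilon|)$. In an energy norm this gives the
rate $\exp(-b\Ndof^{1/3})$ in the number of parameters, which is the rate
proved in \cite{MRU} for the linear problem.

The third and main result is Theorem~\ref{thm:alg}. An approximation with ranks
$\cO(L)$ and energy error $\cO(2^{-L/3})$ can be computed with a number of real
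operations and evaluations of the data that is polynomial in $L$. The algorithm
is not given the positions of the shocks. The degree of the polynomial is large
and has not been optimized: this is a complexity result, and we report no
numerical experiments.

Two observations drive the proofs. Along a tube of inviscid characteristics, the
difference of the viscous and inviscid potentials, divided by $\delta$, solves
an equation with unit viscosity and has logarithmic size. It is therefore
analytic, and no asymptotic expansion is needed. Similarly, in coordinates that
focus at a given point, the initial datum can be cut off at a logarithmic height
with an exponentially small effect on the value at that point. The truncated
problem can then be solved on geometric meshes.

\subsection{Tensor compression and viscous shocks}
The QTT format is due to Oseledets and Khoromskij \cite{Ose10,Kho11}.
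Polylogarithmic rank bounds are known for linear problems with corner
singularities \cite{KS18}, several scales \cite{KORS} and boundary layers
\cite{MRU}, and a solver with complexity bounds for linear elliptic problems is
given in \cite{BK20}. The format is also used for nonlinear flows, see
\cite{Gou22,Rap26}. In particular, \cite{Gou22} illustrates the compression of
shock waves by an analytical study of Burgers' equation.

Without viscosity, DeVore and Lucier \cite{DL90} proved that convex conservation
laws preserve high order approximability by free-knot splines, and Tadmor and
Tassa \cite{TT93} bounded the number of shocks in terms of the datum. With
viscosity, expansions in $\delta$ are available in regions of smoothness
\cite{FS86}, near developed shocks \cite{GX92} and up to nondegenerate shock
formation \cite{ACG25}. Recent work treats the passage from formation to a
developed shock for Burgers' equation \cite{WYZ26}, and the local patterns at
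generic singularities for convex flux \cite{BCS26}. Pointwise error bounds
weighted by the distance to the shocks, of the type of
Theorem~\ref{thm:reg}(ii), go back to \cite{TT99}. We are not aware of published
analytic estimates that hold uniformly through all singularities, or of a
polylogarithmic algorithm for non-quadratic flux with positive viscosity.

Several of our tools are borrowed. The rate $\delta|\log\delta|$ for the
potentials was established, in any dimension, in \cite{CD25,CG25}; we include a
short proof of the version that we need. The local estimates use Bernstein's
method, cf.\ \cite{SZ06}, and the parameter trick of \cite{Ang90,EPS03}. The
focusing coordinates are a nonlinear version of Appell's transformation of the
heat equation. Counting ranks by dyadic intervals is standard, see
\cite{Gra10,KS18}.

\subsection{Structure of the paper}
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:reg} proves the
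regularity estimate, and Section~\ref{sec:qtt} derives the rank bounds from it.
The algorithm is constructed and analyzed in Section~\ref{sec:alg}.
Section~\ref{sec:concl} lists open questions, and Appendix~\ref{sec:app}
contains the proofs of two local parabolic estimates.

\section{Statement of the problem and notation}\label{sec:problem}
\subsection{Statement of the problem}
For $0<\delta\le1$, let $\ud$ be the bounded solution of
\begin{equation}\label{eq:cl}
\partial_t\ud+\partial_xf(\ud)=\delta\,\partial_x^2\ud
\quad\text{in }\R\times(0,\infty),\qquad \ud(\cdot,0)=\uin,
\end{equation}
and let $u_0$ be the entropy solution for $\delta=0$. Throughout the paper we
assume the following.
\begin{itemize}
\item[(H1)] $\uin$ is $1$-periodic and has finitely many breakpoints per period.
Its restriction to each interval between breakpoints extends analytically to a
neighborhood of the closed interval.
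\item[(H2)] $f$ is real analytic near a compact interval $\cU$ that contains the
range of $\uin$, and $f''>0$ on $\cU$.
\end{itemize}
All solutions take values in $\cU$. After changing $f$ outside a neighborhood of
$\cU$, we may assume that it is smooth on $\R$, with
\begin{equation}\label{eq:f}
0<c_0\le f''\le C,\qquad |f'''|\le C .
\end{equation}
Let $f^*$ be the Legendre transform of $f$, and set
\[
P\coloneqq(f^*)'=(f')^{-1},\qquad D(p,b)\coloneqq f(p+b)-f(p)-f'(p)b .
\]
We have $\ud=\partial_x\pd$, where the \emph{potential} $\pd$ solves
\begin{equation}\label{eq:hj}
\partial_t\pd+f(\partial_x\pd)=\delta\,\partial_x^2\pd,\qquad
\pd(x,0)=\pin(x)\coloneqq\int_0^x\uin .
\end{equation}
Let $\bar u$ be the mean of $\uin$. We use the following classical bounds, valid
for $0\le\delta\le1$, where norms and total variation refer to one period (see,
e.g., \cite{Daf16,Eva10}):
\begin{equation}\label{eq:basic}
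\begin{gathered}
\operatorname{TV}\ud(\cdot,t)\le C,\qquad
\partial_x\ud\le\frac1{c_0t},\qquad |\ud-\bar u|\le\frac Ct,\\
\|\ud(\cdot,t)-\bar u\|_{L^2}\le Ce^{-\delta t},\qquad
|\pd(x,t)-\pin(x)|\le C\big(t+\sqrt{\delta t}\big).
\end{gathered}
\end{equation}
The inviscid potential is Lipschitz and is given by the Hopf--Lax formula
\begin{equation}\label{eq:hl}
\phi_0(x,t)=\min_{\xi\in\R}\Big\{\pin(\xi)+tf^*\Big(\frac{x-\xi}t\Big)\Big\}.
\end{equation}
For fixed $t$, the smallest and largest minimizers $\xi_-(x)$, $\xi_+(x)$
satisfy $\xi_+(x)\le\xi_-(x')$ when $x<x'$. We call $x$ a \emph{shock point} if
$\xi_-(x)<\xi_+(x)$. At any other point the minimizer is continuous and equals
$x-tf'(u_0(x,t))$.

\subsection{Notation}
The letters $C$ and $c$ stand for positive constants that depend only on $f$ and
$\uin$ and may differ between occurrences. Subscripts that are variables denote
partial derivatives. We write
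\[
\Lambda\coloneqq1+\log\frac{1+t}\delta,\qquad
\omega\coloneqq\min\{\delta,\sqrt{\delta t}\},\qquad
\|v\|_\omega^2\coloneqq\omega^2\|v'\|_{L^2(0,1)}^2+\|v\|_{L^2(0,1)}^2 .
\]
For $t\ge\delta$ this is the energy norm used in \cite{MRU}. Note that
$\delta\Lambda\le2\sqrt{\delta(1+t)}$. A function of a real variable is called
holomorphic on a disc if it has a holomorphic extension to that disc.

\section{Analytic regularity, uniformly in the viscosity}\label{sec:reg}
We first compare the two potentials. We then construct $\Sigma_t$ and a tube of
characteristics behind every point outside it, and finally we estimate $\ud$ in
this tube.

\subsection{Distance between the potentials}
\begin{lemma}\label{lem:rate}
For all $x$, $t>0$ and $0<\delta\le1$, we have
$|\pd(x,t)-\phi_0(x,t)|\le C\delta\Lambda$.
\end{lemma}
\begin{proof}
For $t\le\delta$ use the last bound in \eqref{eq:basic}. Let $t>\delta$, let
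$\xi$ be a minimizer in \eqref{eq:hl} and let $q=(x-\xi)/t$, so that $|q|\le C$.
By \eqref{eq:hj} and \eqref{eq:basic},
\[
\frac{d}{ds}\pd(\xi+sq,s)=\delta\,\partial_x\ud+q\ud-f(\ud)
\le\frac\delta{c_0s}+f^*(q).
\]
Integration over $(\delta,t)$ gives $\pd(x,t)\le\phi_0(x,t)+C\delta\Lambda$.

For the other inequality put $\theta=t+\delta-s$ and
$W(z,s)=\pd(z,s)+\theta f^*((x-z)/\theta)$. This function tends to $+\infty$
with $|z|$. At a minimum point of $W(\cdot,s)$ we have
$\ud=P((x-z)/\theta)$ and $\partial_z\ud\ge-1/(c_0\theta)$, hence
$W_s=\delta\,\partial_z\ud\ge-\delta/(c_0\theta)$. It follows that
\[
\pd(x,t)+\delta f^*(0)\ge\min W(\cdot,t)\ge\min W(\cdot,0)-C\delta\Lambda
=\phi_0(x,t+\delta)-C\delta\Lambda .
\]
Since $\phi_0$ is Lipschitz, the proof is complete.
\end{proof}

\subsection{The singular set and tubes of characteristics}
Let $\mathcal G\subset\R^2$ be the union of the closed graphs of the analytic
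pieces of $\uin$ and of the vertical segments that fill its upward jumps. The
first order condition in \eqref{eq:hl} says that every minimizer $\xi$ satisfies
$(\xi,P((x-\xi)/t))\in\mathcal G$.

We cut $\mathcal G$ periodically into \emph{arcs}
$[-1,1]\ni y\mapsto(\xi(y),U(y))$, finitely many per period, which meet only at
their endpoints. On each arc, either $\xi$ is affine and increasing and
$U=\uin\circ\xi$, or $\xi$ is constant and $U$ is affine and increasing. We take
the arcs so short that $U$ and $f\circ U$ are holomorphic near $\{|y|\le8\}$,
with $U$ close to $\cU$ and $|f''(U)|\ge c$ there. For each arc we define
\[
X(s,y)\coloneqq\xi(y)+sf'(U(y)),\qquad
J(s,y)\coloneqq X_y(s,y)=\xi'+sf''(U(y))U'(y).
\]
\begin{definition}
The \emph{critical labels} of an arc at time $t$ are $y=\pm1$ and, unless
$J(t,\cdot)\equiv0$, the real parts of the complex zeros of $J(t,\cdot)$ in
$\{|y|\le1\}$. Let $\Sc$ be the set of the points $X(t,y)$, where $y$ runs over
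the critical labels of all arcs. The \emph{singular set} $\Sigma_t$ is the union
of $\Sc$ and the set of shock points.
\end{definition}

\begin{lemma}\label{lem:sigma}
The following statements hold uniformly in $t>0$.
\begin{enumerate}
\item If $J=J(t,\cdot)\not\equiv0$ and $\|J\|=\max_{[-1,1]}|J|$, then $J$ has at
most $C$ zeros $z_k$ in $\{|y|\le3\}$, counted with multiplicity, and
\begin{equation}\label{eq:fact}
c\|J\|\prod_k|y-z_k|\le|J(y)|\le C\|J\|\prod_k|y-z_k|,\qquad|y|\le2 .
\end{equation}
\item Let $x\notin\Sc$ be a shock point. Then $[\xi_-(x),\xi_+(x)]$ contains
$\xi(y)$, where $y$ is either an endpoint of an arc or a real zero of
$J(t,\cdot)$ on an arc with $x\in X(t,[-1,1])$. Moreover,
$\dist(x,\Sc)\le C(1+t)(\xi_+(x)-\xi_-(x))$.
\item $\Sigma_t$ has at most $C$ points per period.
\end{enumerate}
\end{lemma}
\begin{proof}
Assertion 1. The functions $J(t,\cdot)$ belong to a fixed space of dimension at
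most two, so $|J|\le C\|J\|$ on $\{|y|\le8\}$. Jensen's formula, centered at a
point $y_*\in[-1,1]$ with $|J(y_*)|=\|J\|$, bounds the number of zeros. The
quotient $g=J/\prod_k(y-z_k)$ has no zeros in $\{|y|\le3\}$, satisfies
$|g|\le C\|J\|$ by the maximum principle, and $|g(y_*)|\ge c\|J\|$. Harnack's
inequality for $\log(C\|J\|/|g|)$ gives \eqref{eq:fact}.

Assertion 2. Suppose first that $[\xi_-,\xi_+]$ contains no abscissa of an
endpoint. Then both minimizers lie on one arc, with labels $y_-<y_+$ and
$X(t,y_\pm)=x$. Here $J(t,\cdot)\not\equiv0$, because $x\notin\Sc$, and Rolle's
theorem gives a zero in $(y_-,y_+)$. The distance bound follows from
$|J|\le C(1+t)$. Suppose next that $[\xi_-,\xi_+]$ contains such an abscissa. If
one of $\xi_\pm$ is not of this kind, it lies inside a nonvertical arc that has
an endpoint over $[\xi_-,\xi_+]$, and the bound follows in the same way.
Otherwise $\xi_+-\xi_-\ge c$ and the bound is trivial.

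Assertion 3. By Assertion 1 there are at most $C$ critical labels per period.
The intervals in Assertion 2 have disjoint, nonempty interiors, so each label
accounts for at most two shock points.
\end{proof}

\begin{lemma}\label{lem:tube}
For every $0<\vartheta\le1/4$ there is $c_\vartheta>0$ with the following
property. If $t>0$ and $d=\dist(x,\Sigma_t)>0$, there are an arc, a label $y_0$
and $0<\rho<(1-|y_0|)/2$ such that $X(t,y_0)=x$, $\rho J(t,y_0)=c_\vartheta d$
and, for $0<s\le t$,
\begin{equation}\label{eq:dist}
\Big|\frac{J(s,y)}{J(s,y_0)}-1\Big|\le\vartheta
\qquad\text{for all }y\in\mathbb C\text{ with }|y-y_0|\le2\rho .
\end{equation}
For real $|y-y_0|<2\rho$ and $0<s\le t$ we have $u_0(X(s,y),s)=U(y)$, and
$\phi_0$ is a smooth solution of \eqref{eq:hj} with $\delta=0$ in the tube
formed by these points.
\end{lemma}
\begin{proof}
For $|x'-x|<d$ the minimizer in \eqref{eq:hl} is unique. It determines a point
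of $\mathcal G$ that depends continuously on $x'$ and is never an endpoint.
This point therefore stays on one arc, where it has a continuous label $y(x')$
with $X(t,y(x'))=x'$. Put $y_0=y(x)$. Then $J(t,y_0)\ne0$, as $x\notin\Sc$. In
fact $J(t,y_0)>0$: this is clear on a vertical arc, and on the other arcs it
follows from the monotonicity of the minimizer.

Let $R$ be the distance from $y_0$ to the set formed by $\pm1$ and the zeros of
$J(t,\cdot)$. If $|y-y_0|\le R$, then $|y-z_k|\le2|y_0-z_k|$, so
\eqref{eq:fact} gives $|J(t,y)|\le CJ(t,y_0)$. There is a critical label within
distance $R$ of $y_0$, whence $d\le CRJ(t,y_0)$. Thus
$\rho\coloneqq c_\vartheta d/J(t,y_0)\le Cc_\vartheta R$, and for small
$c_\vartheta$ the Schwarz lemma gives \eqref{eq:dist} at $s=t$. The estimate for
$s<t$ follows from
\[
J(s,y)=(1-s/t)\,\xi'+(s/t)J(t,y),
\]
since $\xi'$ is a nonnegative constant.

On $[y_0-2\rho,y_0+2\rho]$ the map $X(t,\cdot)$ has positive derivative and, for
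small $c_\vartheta$, takes values in $(x-d,x+d)$. By continuity its inverse is
$y(\cdot)$. The lines $s\mapsto X(s,y)$ are hence minimizing up to time $t$, and
so also up to any earlier time. This means that
$\phi_0(X(s,y),s)=\pin(\xi(y))+sf^*(f'(U(y)))$, and differentiation gives the
last statement.
\end{proof}

\subsection{Two local estimates}
Let $Q_r=(-r,r)\times(-r,0]$. We call a real function $v(\eta,\tau)$
\emph{admissible} if it is smooth on $[-1,1]\times[\tau_0,0]$, where either
$\tau_0=-1$, or $-1<\tau_0<0$ and $v(\cdot,\tau_0)=0$. In the second case we
extend $v$ by zero to $\tau<\tau_0$. The next two lemmas are proved in
Appendix~\ref{sec:app}. Their constants do not depend on $\tau_0$.

\begin{lemma}\label{lem:grad}
Let $f$ satisfy \eqref{eq:f}, let $B\ge1$, and let $v$ be an admissible solution
of
\begin{equation}\label{eq:model}
v_\tau=j\,(jv_\eta)_\eta-\kappa^{-2}D\big(U,\kappa j(v_\eta+g)\big)+S .
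\end{equation}
Here $\kappa=\kappa(\tau)\neq0$, and $j,U,g,S$ are smooth real functions with
\[
|j-1|\le\tfrac14,\quad|j_\eta|+|j_{\eta\eta}|+|U_\eta|\le C,\quad
|v|+|g|+|g_\eta|\le B,\quad|S|+|S_\eta|\le B^2 .
\]
Then $|v_\eta|\le CB$ in $Q_{1/2}$, with a constant independent of $\kappa$
and $B$.
\end{lemma}

\begin{lemma}\label{lem:ana}
There are absolute constants $\theta_0\in(0,1/4]$ and $c_*>0$ with the following
property. Let $B\ge1$, and let $v$ be an admissible solution of
\[
v_\tau=A(\eta,\tau)v_{\eta\eta}-F(\eta,\tau,v_\eta),\qquad|v_\eta|\le B,
\]
with $A$ and $F$ real and continuous. Suppose that for $|\eta|\le1/2$ and
$\tau>\tau_0$ the functions $A(\eta+a,\tau)$ and
$F(\eta+a,\tau,v_\eta(\eta,\tau)+a')$ are holomorphic in $|a|,|a'|<1/B$, and
that $|A-1|\le\theta_0$ and $|F|\le B$ there. Then $v_\eta(\cdot,0)$ is
holomorphic on $\{|\eta|<c_*B^{-4}\}$, where it differs from $v_\eta(0,0)$ by at
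most $1/(2B)$.
\end{lemma}

\subsection{The regularity estimate}
\begin{theorem}\label{thm:reg}
Assume \textup{(H1)} and \textup{(H2)}. There exist $C,c>0$ such that, for all
$t>0$, the set $\Sigma_t$ has at most $C$ points per period and the following
holds for all $0<\delta\le1$ and $x\in\R$, with $d=\dist(x,\Sigma_t)$.
\begin{itemize}
\item[(i)] $\ud(\cdot,t)$ is holomorphic and bounded by $C$ on the disc of
center $x$ and radius $c\max\{\omega,d/\Lambda\}$.
\item[(ii)] If $d>0$, then $u_0(\cdot,t)$ is holomorphic and bounded by $C$ on
the disc of center $x$ and radius $cd$, and
$|\ud(x,t)-u_0(x,t)|\le C\delta\Lambda/d$.
\end{itemize}
\end{theorem}
\begin{proof}
The bound on $\Sigma_t$ is in Lemma~\ref{lem:sigma}. For $d>0$ we apply
Lemma~\ref{lem:tube} with $\vartheta=\theta_0/4$. By \eqref{eq:dist},
$X(t,\cdot)$ is injective on $\{|y-y_0|\le2\rho\}$, and the image of
$\{|y-y_0|<\sigma\rho\}$ contains a disc of radius $c\sigma d$ about $x$ for
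every $\sigma\le1$. Since $u_0(X(t,y),t)=U(y)$, the first claim in (ii) follows.

\smallskip\noindent\textbf{Step 1: the radius $c\omega$.}
Let $\ell=\omega/2$. The function
$v(\eta,\tau)=\ell^{-1}\pd(x+\ell\eta,t+\ell^2\tau/\delta)$ is admissible with
$\tau_0=-1$. It solves $v_\tau=v_{\eta\eta}-(\ell/\delta)f(v_\eta)$, and
$v_\eta=\ud\in\cU$. Lemma~\ref{lem:ana} applies with $B=C$.

\smallskip\noindent\textbf{Step 2: the case $0<d<\delta\Lambda$.}
The inequality in (ii) is trivial. Let $\ell=c\,d/\Lambda\le\delta/2$, with $c$
small. By Step 1 we may assume $\ell>\omega/2$. Then $\omega=\sqrt{\delta t}$
and $t<2\ell$. Each breakpoint of $\uin$ is within $Ct$ of $\Sc$, so its
distance from $x$ is at least $d-C\ell\ge2\ell$. Consequently,
\[
v(\eta,\tau)=\ell^{-1}\big[\pd(x+\ell\eta,t+\ell^2\tau/\delta)
-\pin(x+\ell\eta)\big]
\]
is admissible with $\tau_0=\max\{-1,-\delta t/\ell^2\}$. It solves
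$v_\tau=v_{\eta\eta}+\ell(\uin)'-(\ell/\delta)f(\uin+v_\eta)$, and
Lemma~\ref{lem:ana} again applies with $B=C$.

\smallskip\noindent\textbf{Step 3: the case $d\ge\delta\Lambda$.}
In the tube of Lemma~\ref{lem:tube} we set
\[
y=y_0+\rho\eta,\quad r(s)=\rho J(s,y_0),\quad
\tau=-\int_s^t\frac{\delta\,ds'}{r(s')^2},\quad
\kappa=\frac\delta{r(s)},\quad j=\frac{J(s,y_0)}{J(s,y)} .
\]
Let $s_0$ be the time at which $\tau=-1$, or $s_0=0$ if there is no such
positive time. On a vertical arc $r(0)=0$ and the integral diverges, so $s_0>0$.
We have $d\kappa/d\tau=-r'(s)$ and $|r'|\le C$, while
$\kappa=\delta/(c_\vartheta d)\le C/\Lambda$ at $\tau=0$. Therefore
\begin{equation}\label{eq:kappa}
\kappa\le C(\Lambda^{-1}+|\tau|),\qquad c\,\delta\le r(s)\le C(1+t)
\qquad(s_0\le s\le t).
\end{equation}

Let $w=\delta^{-1}(\pd-\phi_0)(X(s,y),s)$. As $\partial_x=(j/r)\partial_\eta$,
we have $\ud-U=\kappa jw_\eta$. Subtracting the equations of the two potentials,
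we find
\[
w_s=\partial_x\ud-\delta^{-1}D(U,\ud-U)
=\frac{U'}J+\frac\delta{r^2}\,j(jw_\eta)_\eta-\delta^{-1}D(U,\kappa jw_\eta).
\]
The term $U'/J$ can be large, but its time integral
\[
w_1\coloneqq\int_{s_0}^s\frac{U'(y)}{J(s',y)}\,ds'
=\frac1{f''(U(y))}\log\frac{J(s,y)}{J(s_0,y)}
\]
is holomorphic in $|\eta|<2$ and bounded there by $C\Lambda$, because of
\eqref{eq:dist} and \eqref{eq:kappa}. The function $v=w-w_1$ is admissible,
since it vanishes at $s=0$ if $s_0=0$. It solves \eqref{eq:model} with
$g=\partial_\eta w_1$ and $S=j(jg)_\eta$, and $|v|\le C\Lambda$ by
Lemma~\ref{lem:rate}. Cauchy's estimates and Lemma~\ref{lem:grad} give
$|v_\eta|\le C\Lambda$ in $Q_{1/2}$. In particular,
$|\ud-u_0|\le C\kappa\Lambda\le C\delta\Lambda/d$ at $(x,t)$, which completes
(ii).

Finally, let $\lambda=2\Lambda$ and
$\tilde v(\eta,\tau)=v(\eta/\lambda,\tau/\lambda^2)$. Then
$|\tilde v_\eta|\le C$, and $\tilde v$ solves an equation as in
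Lemma~\ref{lem:ana}. In terms of the coefficients above, evaluated at
$(\eta/\lambda,\tau/\lambda^2)$, we have $A=j^2$ and
\[
F(\eta,\tau,\psi)=E^2\int_0^1(1-\sigma)f''(U+\sigma\lambda\kappa E)\,d\sigma
-\frac{jj_\eta\psi}\lambda-\frac S{\lambda^2},\qquad
E=j\Big(\psi+\frac g\lambda\Big).
\]
Here $|A-1|\le\theta_0$, and $\lambda\kappa\le C$ by \eqref{eq:kappa}. For
$\psi=\tilde v_\eta$ the argument of $f''$ lies between $U$ and $\ud$, hence in
$\cU$. Thus Lemma~\ref{lem:ana} applies with $B=C$. It shows that
$\ud(X(t,y),t)=U+\kappa j(v_\eta+g)$ is holomorphic and bounded for
$|y-y_0|<c\rho/\Lambda$. Inverting $X(t,\cdot)$ gives (i).
\end{proof}

\section{Low rank QTT approximation}\label{sec:qtt}
\subsection{Quantized tensor trains}
Let $L\ge1$, $h=2^{-L}$ and $x_i=ih$ for $0\le i<2^L$.
\begin{definition}
A vector $\mathbf u\in\R^{2^L}$ has a \emph{QTT decomposition} with ranks
$r_1,\dots,r_{L-1}$ if there are matrices
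$V^k(0),V^k(1)\in\R^{r_{k-1}\times r_k}$, with $r_0=r_L=1$, such that
\[
\mathbf u_i=V^1(i_1)\cdots V^L(i_L),\qquad
i=\sum_{k=1}^L2^{L-k}i_k,\quad i_k\in\{0,1\}.
\]
The $V^k$ are the \emph{cores}, and $\Ndof=2\sum_kr_{k-1}r_k$ is the number of
parameters. We write $\uqtt$ for the periodic, continuous, piecewise linear
function with values $\mathbf u_i$ at the nodes $x_i$.
\end{definition}
We use two facts from \cite{Ose11}. First, $r_k$ can be taken equal to the rank
of the $k$-th unfolding, whose rows are the restrictions of $\mathbf u$ to the
half-open dyadic intervals of length $2^{-k}$. Second, a given decomposition can
be \emph{rounded} to ranks at most $r$, at a cost polynomial in $L$ and in its
ranks, with a Euclidean error at most $\sqrt L$ times that of the best
approximation of ranks at most $r$.

\subsection{Rank bounds and error estimate}
Given a periodic set $\Sigma$ and $R\ge1$, we call a dyadic interval
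$I\subset[0,1)$ of length $|I|\ge h$ \emph{regular} if
$\dist(I,\Sigma)\ge R|I|$. The dyadic subintervals of a regular interval, down
to length $h$, are regular.

\begin{lemma}\label{lem:count}
Let $\Sigma$ have $N$ points per period. Suppose that on each maximal regular
interval the entries of $\mathbf u$ are the values of a polynomial of degree at
most $p$. The other entries are arbitrary. Then $\mathbf u$ has QTT-ranks at
most $p+1+N(2R+2)$.
\end{lemma}
\begin{proof}
In each unfolding, the rows that belong to regular intervals span a space of
dimension at most $p+1$. There are at most $N(2R+2)$ other rows.
\end{proof}

\begin{theorem}\label{thm:rank}
Assume \textup{(H1)} and \textup{(H2)}. There exist $C,b>0$ such that, for all
$0<\delta\le1$, $t>0$, $L\ge1$ and $0<\epsilon<1/2$, there is a vector
$\mathbf u$ with QTT-ranks at most $C(L+|\log\epsilon|)$ and
\begin{equation}\label{eq:nodal}
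\max_i|\mathbf u_i-\ud(x_i,t)|\le\epsilon .
\end{equation}
For $\epsilon=h^2$ we have $\Ndof\le CL^3$ and
\begin{equation}\label{eq:energy}
\|\uqtt-\ud(\cdot,t)\|_\omega\le Ch^{1/3}\le C\exp\big(-b\Ndof^{1/3}\big).
\end{equation}
\end{theorem}
\begin{proof}
If $t\ge C/\epsilon$, the constant vector $\bar u$ satisfies \eqref{eq:nodal} by
\eqref{eq:basic}. Let $t\le C/\epsilon$. We use Lemma~\ref{lem:count} with
$\Sigma=\Sigma_t$ and $p=\lceil C|\log\epsilon|\rceil$, and we keep the exact
values of $\ud$ at the nodes that lie in no regular interval.

If $\delta\Lambda\le c\,\epsilon h$, we take $R=C$ and use, on each maximal
regular interval, the Taylor polynomial of $u_0(\cdot,t)$ at the midpoint. By
Theorem~\ref{thm:reg}(ii), the error is at most
$C2^{-p}+C\delta\Lambda/h\le\epsilon$. Otherwise
$c\,\epsilon h\le2\sqrt{\delta(1+t)}$, so $\delta\ge c\,\epsilon^3h^2$ and
$\Lambda\le C(L+|\log\epsilon|)$. We then take $R=C\Lambda$ and use the Taylor
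polynomials of $\ud(\cdot,t)$, whose error is at most $C2^{-p}$ by
Theorem~\ref{thm:reg}(i). This proves the rank bound and \eqref{eq:nodal}.

Let $u=\ud(\cdot,t)$ and let $u_h$ be its nodal interpolant.
Theorem~\ref{thm:reg}(i) gives $|u'|\le C/\omega$ and $|u''|\le C/\omega^2$.
Together with the bound on the total variation, this yields
\begin{equation}\label{eq:h1}
\|u-u_h\|_{L^2}\le C\sqrt h,\qquad\omega\|u'\|_{L^2}\le C\sqrt\omega .
\end{equation}
Hence $\omega\|(u-u_h)'\|_{L^2}\le C\min\{h/\omega,\sqrt\omega\}\le Ch^{1/3}$.
Finally, \eqref{eq:nodal} with $\epsilon=h^2$ implies
$\|\uqtt-u_h\|_\omega\le Ch$.
\end{proof}

\section{QTT-formatted computations at polylogarithmic cost}\label{sec:alg}
\subsection{Cost model}
We count arithmetic operations and comparisons of real numbers, evaluations of
elementary functions, and evaluations of $f$ and $\uin$ at real points. The
algorithm may use the breakpoints of $\uin$ and the constants in our estimates.
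Its inputs are $\delta$, $t$ and the accuracy.

We use some standard facts without further mention. If a function is holomorphic
and bounded by $M$ on the disc of radius $|I|$ about the midpoint of an interval
$I$, its Chebyshev interpolant of degree $n$ on $I$ has error $\cO(M3^{-n})$, and
the Lebesgue constant is $\cO(\log n)$ \cite{Tre13}. Thus derivatives, primitives
and, by bisection, inverses of our data can be evaluated to accuracy $2^{-n}$ at
a cost polynomial in $n$. The signs that a polynomial takes on an interval can be
determined at a cost polynomial in its degree \cite{BPR06}. Its zeros in a fixed
disc can be found to accuracy $2^{-n}$ at a cost polynomial in the degree and in
$n$ \cite{Pan97}.

\subsection{Evaluation of the potential at one point}
\begin{proposition}\label{prop:eval}
There exist $c_1>0$ and an algorithm that, whenever $\Lambda\le c_1K$,
$\delta t\le K$ and $|x|\le e^K$, computes $\pd(x,t)$ with error at most
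$e^{-c_1K}$ in at most $K^C$ operations.
\end{proposition}
The proof occupies this subsection. Since $\Lambda\ge1$, taking $c_1$ small
makes $K$ as large as we need. We write $a\lesssim b$ for $a\le K^Cb$.

\subsubsection{Extension of the flux}
We first replace $f$ by a flux that is holomorphic in a strip. Choose $r_0>0$
such that $f$ is analytic near $\cU'=\cU+[-r_0,r_0]$. Let $\chi$ be the
convolution of the projection $\R\to\cU'$ with the Gaussian of variance
$\sigma^2=r_0^2/(2K)$. Then $\chi$ is entire and maps $\R$ into $\cU'$. Moreover,
$|\chi(p)-p|\le Ce^{-K}$ on $\cU$, and $|\chi'|\le2$ for
$|\operatorname{Im}p|\le\sigma$.

Define $\tilde f$ by $\tilde f''=f''\circ\chi$, with the same value and slope as
$f$ at one point of $\cU$. Then $|\tilde f-f|\le Ce^{-K}$ on $\cU$, so by
comparison the potential changes by at most $Cte^{-K}\le Ce^{\Lambda-K}$. For the
rest of this subsection we write $f$ for $\tilde f$. The bounds \eqref{eq:f} and
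Lemma~\ref{lem:rate} hold uniformly in $K$. In a strip of width $cK^{-1/2}$
about $\R$, the functions $f''$ and $f'''$ are holomorphic and bounded by $C$,
and $\operatorname{Re}f''\ge c_0/2$. Hence $P$ is holomorphic, with
$|P'|+|P''|\le C$, in a strip of the same kind. On $[-n,n]$ these functions can
be evaluated to accuracy $2^{-n}$ in $(n+K)^C$ operations.

\subsubsection{Focusing variables}
Let $T=t+\delta$ and $\kappa_0=\delta/T$, so that $\kappa_0^{-1}\le e^\Lambda$.
For $0\le s\le t$ we put
\[
\theta=T-s,\quad\kappa=\frac\delta\theta,\quad\tau=\kappa-\kappa_0,\qquad
w(q,\tau)=\frac{\pd(x-q\theta,s)+\theta f^*(q)}\delta .
\]
The new time $\tau$ runs from $0$ to $\tau_*=1-\kappa_0$, and
\begin{equation}\label{eq:target}
\pd(x,t)=\delta w(0,\tau_*)-\delta f^*(0).
\end{equation}
We have $\ud=P(q)-\kappa w_q$,
$\delta\,\partial_x\ud=\kappa^2w_{qq}-\kappa P'(q)$ and
$d\tau/ds=\kappa^2/\delta$. Since $f^*(q)=qP(q)-f(P(q))$, equation
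\eqref{eq:hj} becomes
\begin{equation}\label{eq:w}
w_\tau=w_{qq}-\kappa^{-1}P'(q)-\kappa^{-2}D\big(P(q),-\kappa w_q\big).
\end{equation}
The datum is $\win(q)=\delta^{-1}[\pin(x-qT)+Tf^*(q)]$. By \eqref{eq:hl}, its
minimum is $w_{\min}=\phi_0(x,T)/\delta$.

We shall also solve \eqref{eq:w} with a bounded Lipschitz datum $\hwin$. The
solution $\widehat w$ exists on $[0,\tau_*]$. Indeed, $D(p,0)=0$ and
$|D_p(p,b)|\le C|b|$, so the maximum principle for $\widehat w$ and for
$\widehat w_q$ gives the a priori bounds
\begin{equation}\label{eq:apriori}
\inf\hwin-C\Lambda\le\widehat w\le\sup\hwin,\qquad
1+|\widehat w_q|\le\big(1+\|(\hwin)'\|_\infty\big)(\kappa/\kappa_0)^C .
\end{equation}

\subsubsection{Truncation of the datum}
The next lemma shows that only the values of $\win$ below $w_{\min}+K$ matter.
\begin{lemma}\label{lem:loc}
Let $\hwin$ be bounded and Lipschitz, and suppose that at every $q$
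\begin{equation}\label{eq:alt}
|\hwin-\win|\le e^{-K}\qquad\text{or}\qquad\min\{\hwin,\win\}\ge w_{\min}+K .
\end{equation}
If $c_1$ is small, then $|\widehat w(0,\tau_*)-w(0,\tau_*)|\le e^{-cK}$, with
$c$ independent of $c_1$.
\end{lemma}
\begin{proof}
Let $\gamma=\min\{1,c_0/2\}$ and $Z=e^{-\gamma(w-w_{\min})}$, and define
$\widehat Z$ from $\widehat w$ by the same formula. Equation \eqref{eq:w} reads
\[
Z_\tau=Z_{qq}+\frac{\gamma P'}\kappa Z+Z\,H\Big(-\frac{Z_q}{\gamma Z}\Big),
\qquad H(\psi)=\gamma\kappa^{-2}D(P,-\kappa\psi)-\gamma^2\psi^2 .
\]
The function $H$ is convex and $H(0)=0$, so $H(\sigma\psi)\le\sigma H(\psi)$ for
$0\le\sigma\le1$. The last term of the equation therefore does not increase when
a positive constant is added to $Z$. Since $\gamma P'\le1$, it follows that
$Z+\beta\kappa/\kappa_0$ is a supersolution for every $\beta>0$, and so is
$\widehat Z+\beta\kappa/\kappa_0$.

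By \eqref{eq:alt}, $|Z-\widehat Z|\le\beta\coloneqq Ce^{-\gamma K}$ at $\tau=0$.
Transformed back, the two supersolutions are bounded subsolutions of
\eqref{eq:w} with bounded gradients. They can be compared with $\widehat w$,
which is bounded with bounded gradient, and with $w$, which tends to $+\infty$
with $|q|$. This gives
$|Z-\widehat Z|\le\beta/\kappa_0\le Ce^{\Lambda-\gamma K}$. On the other hand,
\eqref{eq:target} and Lemma~\ref{lem:rate} give
$w(0,\tau_*)\le w_{\min}+C\Lambda$, that is, $Z(0,\tau_*)\ge e^{-C\Lambda}$.
Taking logarithms proves the claim.
\end{proof}

\begin{lemma}\label{lem:trunc}
In $K^C$ operations one can compute a number $\bar w$ and a continuous piecewise
polynomial $\hwin$ on $\R$, of degree at most $CK$ and with at most $K^C$
breakpoints, such that \eqref{eq:alt} holds, $|\hwin-\bar w|\le CK$ and
$|(\hwin)'|\le C\sqrt K/\kappa_0$.
\end{lemma}
\begin{proof}
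Up to a constant, $\delta\win(q)$ is the sum of a Lipschitz, $1$-periodic
function of $x-qT$ and of $T(f^*(q)-\bar uq)$. The second term has its minimum
at $\bar q=f'(\bar u)$. Using periodicity if $T\ge1$ and the Lipschitz bound if
$T\le1$, we obtain
\[
\kappa_0\big(\win(q)-w_{\min}\big)\ge c|q-\bar q|^2-C\min\{1,T^{-2}\}.
\]
Hence $\win\ge w_{\min}+3K$ for
$|q-\bar q|\ge R\coloneqq C(\min\{1,1/T\}+\sqrt{K\kappa_0})$. Note that
$R\le C\sqrt K$ and, as $\delta t\le K$, that $RT\le CK$.

Cover $[\bar q-R,\bar q+R]$ by at most $CK$ adjacent intervals, with lengths
comparable to a small multiple of $\min\{1/T,K^{-1/2}\}$, on each of which $\win$
is analytic. On the corresponding discs it is bounded by $e^{CK}$. Interpolation
of degree $CK$ in Chebyshev points that include the endpoints gives a continuous
piecewise polynomial $p$ with $|p-\win|+|p'-(\win)'|\le e^{-K}$. In particular,
$|p'|\le C\sqrt K/\kappa_0$. By bisection we find $\bar w$ within $1$ of
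$\min p$.

Now bisect repeatedly every interval on which $p$ takes both values
$\le\bar w+2K$ and values $>\bar w+2K$, until the length of such intervals is at
most $\kappa_0/K$. On them $p$ then varies by at most $1$. There are $CK$ rounds,
with at most $CK^2$ such intervals in each. On every maximal union of intervals
where $p>\bar w+2K$, replace $p$ by the affine function with the same end
values. On the two outermost unions use instead the value at the inner end, and
continue it to infinity. All the values used lie in
$(\bar w+2K,\bar w+2K+1]$. The resulting function has the stated properties.
\end{proof}

\subsubsection{Regularity of the truncated problem}
Let $\Gamma$ be the set of breakpoints of $\hwin$. We remove the source term
from \eqref{eq:w} by setting $\lambda(\tau)=\log(\kappa/\kappa_0)\in[0,\Lambda]$
and $v=\widehat w-\bar w+\lambda P'$. Then $|v|\le CK$ by \eqref{eq:apriori},
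the datum is $\vin=\hwin-\bar w$, and
\begin{equation}\label{eq:v}
v_\tau=v_{qq}-F(q,\tau,v_q),\qquad
F(q,\tau,\psi)=\lambda P'''+\kappa^{-2}D\big(P,-\kappa(\psi-\lambda P'')\big).
\end{equation}
Let $m(\tau)=(\kappa_0^2+\tau)^{-1/2}$. On $[0,\tau_*]$ we have $m\ge1$ and
$\kappa m\le2$. Write $D(p,b)=b^2\int_0^1(1-\sigma)f''(p+\sigma b)\,d\sigma$ and
recall that $f''$ and $P$ are holomorphic in strips of width $cK^{-1/2}$. This
gives the following property.
\begin{itemize}
\item[(F)] If $(q,\tau,\psi)$ is real, $1/2\le\mu\le m(\tau)$ and
$|\psi|\lesssim\mu$, then $F$ is holomorphic, with $|F|\lesssim\mu^2$, on the
polydisc of center $(q,\tau,\psi)$ and radii $K^{-C}(1,\tau,\mu)$.
\end{itemize}

\begin{lemma}\label{lem:Phi}
We have $|v_q|\lesssim m(\tau)$. Let $\Phi(q,\tau)=F(q,\tau,v_q(q,\tau))$. For
$q\in\R$ and $0<\tau\le\tau_*$, the functions $\Phi(\cdot,\tau)$ and
$\Phi(q,\cdot)$ are holomorphic on the discs about $q$ and $\tau$ of respective
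radii
\[
K^{-C}\min\big\{1,\max\{\sqrt\tau,\dist(q,\Gamma)\}\big\}
\qquad\text{and}\qquad K^{-C}\tau,
\]
and $|\Phi|\lesssim m(\tau)^2$ on both discs.
\end{lemma}
\begin{proof}
Fix $(q,\tau)$. For $\rho\le1$ and a polynomial $v^\flat$ in the space variable,
let $V(\eta,\tau')=(v-v^\flat)(q+\rho\eta,\tau+\rho^2\tau')$. This function
solves \eqref{eq:model} with $-\kappa/\rho$ in place of $\kappa$ and with
\[
j=1,\qquad U=P,\qquad g=\rho\big((v^\flat)'-\lambda P''\big),\qquad
S=\rho^2\big((v^\flat)''-\lambda P'''\big).
\]

\smallskip\noindent\textbf{Step 1: the scale $\sqrt\tau$.}
Take $\rho=\sqrt\tau/2$ and $v^\flat=0$. Lemma~\ref{lem:grad} gives
$|v_q|\lesssim\tau^{-1/2}$. For $\tau\le\kappa_0^2$, \eqref{eq:apriori} gives
$|v_q|\lesssim1/\kappa_0$. Hence $|v_q|\lesssim m(\tau)$ everywhere. With
$\mu=m(\tau)$, the function $V/(\rho\mu)$ has gradient $\lesssim1$. By (F), its
nonlinearity $(\rho/\mu)F(\cdot,\cdot,\mu\psi)$ is $\lesssim\rho\mu\le1$ on
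polydiscs of radius $K^{-C}$. Lemma~\ref{lem:ana} with $B=K^C$ shows that $v_q$
is holomorphic on the disc of radius $K^{-C}\sqrt\tau$, and that its values stay
in the polydisc of (F). This gives the claim for $\Phi(\cdot,\tau)$ on that
disc, and also $|v_{qq}|\lesssim m(\tau)/\sqrt\tau$.

\smallskip\noindent\textbf{Step 2: the scale $\ell=\min\{1,\dist(q,\Gamma)\}$.}
Take $\rho=\ell/K^2$. By Step 1 we may assume $\rho^2>4\tau$. Let $v^\flat$ be
the polynomial that equals $\vin$ on $(q-\ell,q+\ell)$, so that $V$ is
admissible. Put $\mu=m(\rho^2)$, which is comparable to
$\min\{1/\rho,1/\kappa_0\}$. By Lemma~\ref{lem:trunc} and Markov's inequality,
$|(v^\flat)'|\lesssim\mu$ on $(q-\ell,q+\ell)$. The degree is at most $CK$, so by
Bernstein's inequality for ellipses the same bound holds on the complex disc of
radius $2\rho$. Lemma~\ref{lem:grad} now gives $|v_q|\lesssim1/\rho$ on
$(q-\rho/2,q+\rho/2)\times[0,\tau]$. As $|v_q|\lesssim1/\kappa_0$ by Step 1, we
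have $|v_q|\lesssim\mu$ there. We apply (F) and Lemma~\ref{lem:ana} as in Step 1,
with $\rho/2$ in place of $\rho$. The additional term
$(\rho/\mu)(v^\flat)''$ in the nonlinearity is $\lesssim1$. This gives the
radius $K^{-C}\ell$.

\smallskip\noindent\textbf{Step 3: the time variable.}
Let $\Delta=K^{-C'}\tau$, $\tau_1=\tau-\Delta$ and $\psi_1=v_q(\cdot,\tau_1)$.
For real $\zeta$, the function $z(\zeta)=v_q(\cdot,\tau_1+\zeta)-\psi_1$ solves
\[
z(\zeta)=(e^{\zeta\partial_q^2}-1)\psi_1-\int_0^\zeta\partial_q
e^{(\zeta-\zeta')\partial_q^2}F\big(\cdot,\tau_1+\zeta',\psi_1+z(\zeta')\big)
\,d\zeta' .
\]
Consider this equation for $L^\infty(\R)$-valued holomorphic functions on the
sector $|\arg\zeta|<\pi/4$, $|\zeta|<2\Delta$, in the ball of radius
$K^{-C}m(\tau)$ provided by (F). On this ball, $F\lesssim m(\tau)^2$ in modulus,
with Lipschitz constant $\lesssim m(\tau)$. In the sector,
$\|\partial_qe^{\zeta\partial_q^2}\|\le C|\zeta|^{-1/2}$ and
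$\|(e^{\zeta\partial_q^2}-1)\psi_1\|_\infty\le
C|\zeta|^{1/2}\|\psi_1'\|_\infty$. The right hand side is therefore
$\lesssim m(\tau)\sqrt{\Delta/\tau}$, with Lipschitz constant
$\lesssim\sqrt{\Delta/\tau}$. For large $C'$ it is a contraction of the ball. By
uniqueness its fixed point extends $z$, and the sector contains the disc of
radius $\Delta/2$ about $\zeta=\Delta$.
\end{proof}

\subsubsection{Discretization}
\begin{proof}[Proof of Proposition~\ref{prop:eval}]
By \eqref{eq:target} and Lemmas~\ref{lem:loc} and~\ref{lem:trunc}, it suffices to
compute $v(0,\tau_*)$ to accuracy $e^{-K}$. Duhamel's formula reads
\begin{equation}\label{eq:duh}
v=e^{\tau\partial_q^2}\vin-\mathcal V\Phi,\qquad
\mathcal V\Phi(\cdot,\tau)\coloneqq
\int_0^\tau e^{(\tau-\sigma)\partial_q^2}\Phi(\cdot,\sigma)\,d\sigma .
\end{equation}
Let $F^\circ$ be $F$ composed with the projection of $\psi$ onto the interval
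$|\psi|\le K^Cm(\tau)$ of Lemma~\ref{lem:Phi}. Then $\Phi=F^\circ(v_q)$ and
$|F^\circ|\le e^{CK}$, and $F^\circ$ is Lipschitz in $\psi$ with constant
$Bm(\tau)$ for some $B=K^C$. We take $B$ larger than the powers of $K$ in the
radii of Lemma~\ref{lem:Phi}, and set $\nu=(BK)^2$ and $n=\lceil4\nu K\rceil$.

\smallskip\noindent\textbf{Step 1: interpolation.}
Cover $[-n,n]\times[4^{-n},\tau_*]$ by a tensor product mesh. Its intervals in
$q$ have length at most $B^{-1}\min\{1,\max\{2^{-n},\dist(\cdot,\Gamma)\}\}$, and
its intervals in $\tau$ have length at most $\tau/\nu$. With geometric grading,
$K^C$ cells suffice. Let $\mathcal I$ be Chebyshev interpolation of degree $n$ in
each variable on each cell, with the value zero outside the mesh. By
Lemma~\ref{lem:Phi}, applied in one variable at a time,
$|\Phi-\mathcal I\Phi|\le e^{CK}2^{-n}$ on the mesh. We introduce the norm
\[
\|\psi\|_*=\sup_{q\in\R,\;0<\tau\le\tau_*}
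e^{-|q|}\,(1+\tau/\kappa_0^2)^{-\nu}\,|\psi(q,\tau)| .
\]
For $\sigma\le1$ and $k=0,1$, the operator $\partial_q^ke^{\sigma\partial_q^2}$
has norm at most $C\sigma^{-k/2}$ on $L^\infty$ with weight $e^{-|q|}$. Treating
separately the mesh, the region $|q|>n$ and the region $\tau<4^{-n}$, we get
\begin{equation}\label{eq:cons}
\|\partial_q^k\mathcal V(\Phi-\mathcal I\Phi)\|_*\le e^{CK}2^{-n},\qquad k=0,1 .
\end{equation}

\smallskip\noindent\textbf{Step 2: iteration.}
Starting from $\psi^0=0$, let
\[
\psi^{k+1}=\partial_qe^{\tau\partial_q^2}\vin
-\partial_q\mathcal V\,\mathcal IF^\circ(\psi^k).
\]
On each cell, $m$ and the weight in $\|\cdot\|_*$ vary by a bounded factor. By
the formula for the Beta function,
\[
\int_0^\tau(\tau-\sigma)^{-1/2}(\kappa_0^2+\sigma)^{\nu-1/2}\,d\sigma
\le C\nu^{-1/2}(\kappa_0^2+\tau)^\nu .
\]
Hence the iteration map has Lipschitz constant at most
$CB\nu^{-1/2}\log^2n\le CK^{-1}\log^2K\le1/2$ in $\|\cdot\|_*$. By
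\eqref{eq:cons}, it moves $v_q$ by at most $e^{CK}2^{-n}$. It follows that
$\|\psi^n-v_q\|_*\le e^{CK}2^{-n}$. This remains true if errors of size $2^{-n}$
are made in the nodal values at every step. We now evaluate \eqref{eq:duh} at
$(0,\tau_*)$, with $\mathcal IF^\circ(\psi^n)$ in place of $\Phi$. Since
$(1+\tau/\kappa_0^2)^\nu\le\kappa_0^{-2\nu}\le e^{\nu K}$, the error is at most
$e^{CK+\nu K}2^{-n}\le e^{-K}$.

\smallskip\noindent\textbf{Step 3: cost.}
Only the $K^C$ nodal values of each iterate are needed. One step consists of
evaluations of $F^\circ$ and of a product with a matrix, whose entries are needed
to accuracy $4^{-n}$. These entries are integrals over rectangles of a Lagrange
polynomial $p(q',\sigma)$ against the heat kernel at $(q-q',\tau-\sigma)$, or
against its derivative. Substitute $\sigma=\tau-r^2$ and $q'=q+ry$. The integrand
becomes $e^{-y^2/4}$ times a polynomial in $(r,y)$, and the domain has the form
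$\{r_1\le r\le r_2,\ a_1\le ry\le a_2\}$. To the required accuracy we may
restrict to $|y|\le n$ and replace the Gaussian by a Taylor polynomial of degree
$Cn^2$. Integration in $y$ then leaves a Laurent polynomial in $r$ on each of
boundedly many intervals, which is integrated exactly. The terms that contain
$\vin$ are treated in the same way, with a single integration. The total cost is
$K^C$.
\end{proof}

\subsection{Location of the singular set}
We return to the original flux.
\begin{lemma}\label{lem:locate}
Let $K=L+\log(3+t)$. In at most $K^C$ operations one can compute a periodic set
$\widetilde\Sigma$, with at most $CK$ points per period, such that every point of
$\Sigma_t$ is within distance $h$ of $\widetilde\Sigma$.
\end{lemma}
\begin{proof}
Let $\beta=c\,h/(1+t)$ with $c$ small. We first list the points $X(t,\pm1)$. An
arc with $\|J(t,\cdot)\|\le h/4$ is mapped into the $h/2$-neighborhood of these
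points, and we skip it. On any other arc, each zero of $J(t,\cdot)$ in the closed
unit disc is the center of a circle of radius at most $\beta/2$ that stays at
distance $c\beta$ from all zeros. On this circle $|J|\ge e^{-CK}$, by
\eqref{eq:fact}. Interpolation of degree $CK$ on $[-1,1]$ approximates
$J(t,\cdot)$ on $\{|y|\le2\}$ with a smaller error. By Rouch\'e's theorem, the
computed zeros of the interpolant therefore give all critical labels to accuracy
$\beta$. We list their images. Now every point of $\Sc$ is within $h/2$ of the
list.

Let $x_*$ be a shock point with $\dist(x_*,\Sc)>h/2$. It is not in the image of a
skipped arc. By Lemma~\ref{lem:sigma}, the interval
$[\xi_-(x_*),\xi_+(x_*)]$ has length at least $8\beta$ and comes within $\beta$
of $\xi(y)$ for one of the computed labels $y$. Hence one of the two numbers
$\zeta=\xi(y)\pm2\beta$ lies in $[\xi_-(x_*)+\beta,\xi_+(x_*)-\beta]$. For this
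$\zeta$, consider
\[
\Psi(x)=x-\zeta-tf'\Big(\frac{\phi_0(x+\beta/4,t)-\phi_0(x,t)}{\beta/4}\Big).
\]
The argument of $f'$ is an average of $u_0(\cdot,t)$. The monotonicity of $f'$
and of the minimizer gives $\Psi(x)\ge3\beta/4$ for $x\ge x_*$, and
$\Psi(x)\le-\beta$ for $x\le x_*-\beta/4$. Thus bisection on
$|x-\zeta|\le C(1+t)$, with $\Psi$ evaluated to accuracy $\beta/2$, locates $x_*$
within $h$ in $CK$ steps. The values of $\phi_0$ are needed to accuracy
$e^{-CK}$. They are provided by Lemma~\ref{lem:rate} and
Proposition~\ref{prop:eval}, used with viscosity $e^{-C'K}$ and a large multiple
of $K$. We run this bisection for all the $CK$ candidates $\zeta$ in one period
and add the results to the list.
\end{proof}

\subsection{Assembly of the QTT decomposition}
\begin{theorem}\label{thm:alg}
Assume \textup{(H1)} and \textup{(H2)}. There exist $C,\alpha>0$ and algorithms,
in the cost model above, with the following properties for all $0<\delta\le1$,
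$t>0$ and $L\ge1$.
\begin{itemize}
\item[(i)] Given $0<\epsilon<1/2$, the first computes the cores of a vector with
QTT-ranks at most $C(L+|\log\epsilon|)$ that satisfies \eqref{eq:nodal}. It uses
at most $C(L+|\log\epsilon|+|\log\omega|)^\alpha$ operations.
\item[(ii)] The second computes the cores of a vector with QTT-ranks at most $CL$
and
\[
\|\uqtt-\ud(\cdot,t)\|_\omega\le C\,2^{-L/3}.
\]
It uses at most $CL^\alpha$ operations, independently of $\delta$ and $t$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\epsilon'=4^{-L-1}\epsilon$ and
$K=C'(L+|\log\epsilon|+|\log\omega|)$, with $C'$ large. Write $u=\ud(\cdot,t)$.
If $t\ge C/\epsilon'$ or $\delta t\ge K$, we return the constant $\bar u$,
computed to accuracy $\epsilon'$. This is justified by \eqref{eq:basic} and, in
the second case, by
$\|u-\bar u\|_\infty^3\le C\|u-\bar u\|_{L^2}^2\|u'\|_\infty\le Ce^{-2K}/\omega$.

Otherwise Proposition~\ref{prop:eval} applies. As $|u'|\le C/\omega$, a
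difference quotient of $\pd$ with step $e^{-c_1K/2}$ gives $u(x)$ to accuracy
$Ce^{-c_1K/2}/\omega$, at any $x\in[0,1]$ and in $K^C$ operations.

Compute $\widetilde\Sigma$ by Lemma~\ref{lem:locate}, and form the regular
intervals for $\widetilde\Sigma$ and $R=C\Lambda\ge2$. On them
$\dist(\cdot,\Sigma_t)\ge\frac12\dist(\cdot,\widetilde\Sigma)$. By
Theorem~\ref{thm:reg}(i), $u$ is holomorphic and bounded on the disc of radius
$|I|$ about the midpoint of each regular interval $I$. Each level has at most
$CK\Lambda$ intervals that are not regular. Descending the dyadic tree thus
produces at most $K^C$ maximal regular intervals and remaining nodes. We
interpolate $u$ with degree $CK$ on each of these intervals, and evaluate it at
each remaining node. For large $C'$, the resulting vector is within $\epsilon'$
of the nodal values of $u$.

A polynomial of degree $p$ on a dyadic interval, extended by zero, has explicit
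cores of ranks at most $p+1$ \cite{Gra10,Kho11}. Adding these decompositions
gives one of ranks $K^C$. By Theorem~\ref{thm:rank} with tolerance $\epsilon'$,
this vector is within $2^{L/2+1}\epsilon'$, in the Euclidean norm, of a vector of
ranks $r\le C(L+|\log\epsilon|)$. We round it to ranks $r$. The final nodal error
is at most $(1+2^{L/2+1}\sqrt L)\epsilon'\le\epsilon$.

(ii) The proof of Theorem~\ref{thm:rank} shows that \eqref{eq:nodal} with
$\epsilon=h^2$ implies the required estimate. If $t\ge C/h^2$, we can therefore
return the constant $\bar u$. Otherwise we apply (i) with $\epsilon=h^2$,
$\delta'=\max\{\delta,h^4\}$ and $t'=\max\{t,h^4\}$, at cost $CL^\alpha$. It
remains to consider the case $(\delta',t')\ne(\delta,t)$, in which
$\omega\le h^2$.

We claim that $|\pd(\cdot,t)-\phi_{\delta'}(\cdot,t')|\le Ch$. If $t<h^4$, both
functions are within $Ch^2$ of $\pin$. If $t\ge h^4$, both are within
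$C\sqrt{h^4(1+t)}\le Ch$ of $\phi_0(\cdot,t)$, by Lemma~\ref{lem:rate}. Their
difference is periodic, so integration by parts and the bound on the total
variation give $\|\ud(\cdot,t)-u_{\delta'}(\cdot,t')\|_{L^2}^2\le Ch$. Hence the
$L^2$ error is at most $Ch^{1/3}$. Finally,
$\omega\|\partial_x\ud(\cdot,t)\|_{L^2}\le Ch$ by \eqref{eq:h1}, and
$\omega\|(\uqtt)'\|_{L^2}\le C\omega/h\le Ch$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}
For periodic scalar conservation laws with analytic, uniformly convex flux and
piecewise analytic data, shock layers admit QTT approximations at the rate proved
in \cite{MRU} for linear boundary layers. These approximations can be computed
at a cost polylogarithmic in the accuracy, uniformly in the viscosity and in the
time.

The results concern the solution at one given time, and we do not bound the ranks
of a space-time representation. We also do not analyze the time stepping and
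alternating solvers used in practice, or the behavior of our algorithm in floating
point arithmetic. Reducing the exponent $\alpha$ to a practical value is a natural
next step. Dirichlet conditions would require tubes that start on the boundary.
Nonconvex fluxes and systems seem to need new ideas, since convexity enters the
Hopf--Lax formula and Lemmas~\ref{lem:rate}, \ref{lem:grad} and~\ref{lem:loc}.

\appendix
\section{Proofs of the local estimates}\label{sec:app}
\subsection{The gradient bound}
\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Write \eqref{eq:model} as $v_\tau=Av_{\eta\eta}-F(\eta,\tau,v_\eta)$, where
$A=j^2$ and
\[
F(\eta,\tau,\psi)=\kappa^{-2}D(U,b)-jj_\eta\psi-S,\qquad b=\kappa j(\psi+g).
\]
By \eqref{eq:f}, $|D_b|\le C|b|$, $|D_p|\le Cb^2$ and $bD_b-D\ge c_0b^2/2$. Since
\[
\psi F_\psi-F=\kappa^{-2}(bD_b-D)-\kappa^{-1}jgD_b+S,
\]
we obtain, uniformly in $\kappa$,
\[
|F_\psi|\le C(B+|\psi|),\qquad|F_\eta|\le C(B^2+\psi^2),\qquad
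\psi F_\psi-F\ge2c\psi^2-CB^2 .
\]
The hypotheses persist when $B$ is increased, so we may assume that $B$ exceeds
any fixed constant. From now on let $\psi=v_\eta$ and
$\mathcal L=\partial_\tau-A\partial_\eta^2+F_\psi\partial_\eta$. Then
$\mathcal Lv=\psi F_\psi-F$ and $\mathcal L\psi=A_\eta\psi_\eta-F_\eta$.

Let $0\le\chi\le1$ be smooth, equal to $1$ on $Q_{1/2}$, and zero near
$\eta=\pm1$ and near $\tau=-1$. Consider a positive maximum of
$Y=\chi|\psi|e^{-v/B}$. By admissibility it is attained at a time $\tau>\tau_0$.
If $|\psi|\le CB$ there, we are done. Otherwise $\mathcal Lv\ge c\psi^2$ at that
point, and $Y_\eta=0$ gives $\psi_\eta/\psi=\psi/B-\chi_\eta/\chi$. Therefore
\begin{align*}
0\le\mathcal L\log Y
&=\mathcal L\log\chi+\frac{\mathcal L\psi}\psi
+A\Big(\frac{\psi_\eta}\psi\Big)^2-\frac{\mathcal Lv}B\\
&\le C\Big(\frac1{\chi^2}+\frac{|\psi|}\chi+\frac{\psi^2}{B^2}\Big)
-\frac{c\psi^2}B .
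\end{align*}
For large $B$ the term $C\psi^2/B^2$ is absorbed by the last one, and
$\chi|\psi|\le CB$ follows. As $|v|\le B$, this bounds $Y$, and hence
$|\psi|$ on $Q_{1/2}$, by $CB$.
\end{proof}

\subsection{Analyticity}
\begin{proof}[Proof of Lemma~\ref{lem:ana}]
In this proof all constants are absolute. We put $A=1$ and $F=0$ for
$\tau<\tau_0$, so that the extended function solves the equation almost
everywhere in $Q_1$. Let $\sigma=\theta_0/(4B^2)$ and replace $v$ by
$\sigma^{-1}v(\sigma\eta,\sigma^2\tau)$. The gradient is still bounded by $B$.
The new coefficients are holomorphic for $|a|<2$ and $|a'|<1/B$, with
$|F|\le\theta_0/(4B)$. For $|a|\le1$ and $|a'|\le1/(2B)$, they are therefore
Lipschitz in $(a,a')$ with constant $C\theta_0$.

Let $\mathcal X$ be the space of complex functions in $W^{2,1}_4(Q_{3/4})$ that
vanish on the parabolic boundary. The heat operator is an isomorphism from
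$\mathcal X$ onto $L^4(Q_{3/4})$, and $z\mapsto z_\eta$ is bounded from
$\mathcal X$ to $C(\overline{Q_{3/4}})$ \cite[Chapters II and IV]{LSU68}. Testing
the equation with a fixed bump function of $\eta$ shows that the oscillation of
$v$ in $Q_1$ is at most $CB$. For small $\theta_0$, the interior $L^4$ estimate
then gives $\|v_{\eta\eta}\|_{L^4(Q_{3/4})}\le CB$.

Let $0\le\chi\le1$ be smooth, equal to $1$ near $(0,0)$, and zero outside
$Q_{1/2}$. For small real $a$, let $V^a(\eta,\tau)=v(\eta+a\chi,\tau)$ and
$k=(1+a\chi_\eta)^{-1}$. By the chain rule, $V^a_\tau=\mathcal F(a,V^a)$, where
\[
\mathcal F(a,V)=A(\eta+a\chi,\tau)\,k(kV_\eta)_\eta+a\chi_\tau kV_\eta
-F(\eta+a\chi,\tau,kV_\eta).
\]
Thus $z=V^a-v$ belongs to $\mathcal X$ and solves
\begin{equation}\label{eq:fix}
z_\tau-z_{\eta\eta}=\mathcal R(a,z)\coloneqq
\mathcal F(a,v+z)-\mathcal F(0,v)-z_{\eta\eta}.
\end{equation}
Now let $a$ and $z$ be complex, with $\|z\|_{\mathcal X}\le r\coloneqq c/B$ and
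$|a|<c'/B^2$. For small $c$ and $c'$ we have
$|k(v+z)_\eta-v_\eta|\le1/(2B)$. Hence $\mathcal R$ is holomorphic with values in
$L^4$. It satisfies $\|\mathcal R(a,0)\|_{L^4}\le CB|a|$, and it is Lipschitz in
$z$ with constant $C(\theta_0+|a|)$. If $\theta_0$ and $c'$ are small, the
contraction principle gives a unique solution $z^a$ of \eqref{eq:fix} in the ball
of radius $r$. This solution is holomorphic in $a$, and
$\|z^a\|_{\mathcal X}\le r/2$.

For real $a$, the function $V^a-v$ depends continuously on $a$ in $\mathcal X$,
vanishes at $a=0$, and equals $z^a$ as long as it lies in the ball of radius $r$.
It therefore never leaves that ball. Differentiating in $\eta$ at $(0,0)$, we
get
\[
v_\eta(a,0)=v_\eta(0,0)+z^a_\eta(0,0),\qquad|a|<c'/B^2 .
\]
The last term is holomorphic in $a$ and at most $1/(2B)$ in modulus. Undoing the
scaling gives the radius $c_*B^{-4}$.
\end{proof}

\end{document}
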